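# Minimax-Optimal Multi-Stage Trial Design Assisted by Electronic Medical Records

Claude

*Autonomous unpublished manuscript*

**Abstract**

Electronic medical records (EMRs) describe the population that a trial is meant to inform, and they supply control outcomes at no enrollment cost. Ruan, Wang, Wang and Wei (2024) proposed a multi-stage design that uses EMRs to revise enrollment and treatment assignment. Their main theorem states that, for a fixed number of subpopulations, the design converges to an oracle design and the effect estimator is asymptotically normal. We determine how fast the oracle can be approached. With $N$ records, a trial of comparable size, $K$ subpopulations and $T$ stages, the minimax relative excess of the mean squared error over the oracle variance is of exact order
$$(K/N)^{\nu_T},\qquad \nu_T=\frac{2-2^{2-T}}{3-2^{2-T}}=\frac12,\ \frac35,\ \frac7{11},\ \dots\ \uparrow\ \frac23 .$$
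The bounds contain no logarithmic factors, and their constants do not depend on $N$, $K$ or $T$. An explicit design attains the rate under four moments, with an exactly unbiased estimator and a Berry–Esseen bound. The lower bound covers all designs and all estimators. Consequently, $\log_2\log(N/K)$ stages, up to an additive constant, are necessary and sufficient to match a fully sequential trial.

## 1 INTRODUCTION

### 1.1 Motivation and Contribution

Randomized trials are expensive, and their participants often differ from the patients who will later be treated. EMRs help with both difficulties. They reveal the composition of the target population, and their control outcomes free part of the budget for the treatment arm. The best use of that budget depends on outcome variances that must be learned during the trial.

Ruan et al. (2024) formulated this design problem. Their Theorem 1 asserts that a plug-in design converges to the oracle design and that the resulting estimator is asymptotically normal with the oracle variance. Two questions remain.

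*First*, the theorem is a limit statement with $K$ fixed. It does not say how much precision is lost to learning, or what an additional interim analysis is worth.

*Second*, its oracle must give a fixed share of every subpopulation to the control arm. With EMRs, the best design often enrolls no controls at all in some subpopulations. Whether it should do so depends on the variance of the trial controls, and that variance can only be learned by enrolling them.

We address both questions.

On the methodological side, we give a design that enrolls controls in inverse proportion to the estimated loss from enrolling one. Each observation receives its weight before its outcome is read, so the estimator is unbiased and discards no data (Section 4).

On the theoretical side, we replace the limit statement by finite-sample bounds against the unconstrained oracle, for the mean squared error, the allocation and the normal approximation (Theorem 1). These give efficient inference whenever $K=o(N)$. We then prove that the bound on the mean squared error is optimal for every number of stages (Theorem 2). We also correct one term of the original variance formula (Remark 1).

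On the practical side, every additional stage improves the exponent, but very few stages capture the whole gain (Corollary 1).

### 1.2 Related Literature

The closest work is Ruan et al. (2024), which combines the two-stage design of Hahn et al. (2011) with the external-control estimator of Li et al. (2023). Kato et al. (2024) optimize enrollment and assignment jointly, and Kawato (2026) does so with observational data on long-term outcomes. The guarantees in these papers are first-order limits.

Rates are known for experiments without external controls. For two arms and $n$ subjects, Zhao (2023) obtains a relative excess of essentially $n^{-(T-1)/T}$ for a proxy of the mean squared error. Li, Simchi-Levi and Zhao (2024) and Li and Simchi-Levi (2026) give second-order upper and lower bounds for the error itself. Our Theorem 2 shows that Zhao's exponent cannot be carried over to EMR-assisted trials for any $T\ge3$.

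Slow rates in adaptive allocation have been traced to other causes. Carpentier and Munos (2012) obtain one from vanishing variances. Fontaine et al. (2021) obtain one in linear designs whose optimum may omit some design points. Our lower bound holds for Gaussian outcomes with variances bounded away from zero. To our knowledge, the exponents $\nu_T$ are new.

Several of our tools come from elsewhere:

- Inverse-gap sampling is due to Abe and Long (1999). Simchi-Levi and Xu (2022) use it with doubly logarithmically many updates.
- The square-root recursion for stage sizes appears in the batched bandits of Perchet et al. (2016). Our lower bound adapts the partition into events used by Gao et al. (2019).
- Gaussian priors are used for adaptive-design lower bounds by Li, Simchi-Levi and Zhao (2024).
- We also use predictable weights (see Hadad et al., 2021), the median of means (Nemirovski and Yudin, 1983), and Lindeberg's method for martingales (see Bolthausen, 1982).

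## 2 PROBLEM SETUP

We take the covariate to be discrete, as the proofs of Ruan et al. (2024, Lemma 2) do, and call its values $k=1,\dots,K$ subpopulations.

The EMR consists of $N$ independent untreated patients. Each belongs to subpopulation $k$ with unknown probability $p_k$ and then has outcome law $F_{ek}$. Let $N_k$ be the number of records in subpopulation $k$, and let $\hat p_k=N_k/N$.

A trial patient enrolled from subpopulation $k$ into arm $d\in\{0,1\}$ has an independent outcome with law $F_{dk}$. For each source $d\in\{1,0,e\}$, write $\mu_{dk}$ and $\sigma_{dk}$ for the mean and standard deviation. Put $\sigma_k=(\sigma_{1k},\sigma_{0k},\sigma_{ek})$.

**Assumption 1 (Transportability).** *Within each subpopulation, the mean potential outcomes are the same in the trial and in the EMR population. In particular, $\mu_{0k}=\mu_{ek}$.*

This is Assumption 1 of Ruan et al. As in their paper, the variance ratio $r_k=\sigma_{0k}^2/\sigma_{ek}^2$ is unknown. The target is
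$$\tau=\sum_k p_k\tau_k,\qquad \tau_k=\mu_{1k}-\mu_{0k}.$$

A *$T$-stage procedure* chooses, before each stage, how many patients to enroll from each subpopulation into each arm. It may use the whole EMR, all earlier stages and independent randomization. Stage sizes may depend on the data, but the total enrollment is at most $n$. The procedure ends with an arbitrary estimator $\hat\tau$. Taking $T=n$ gives all fully sequential procedures. We write $n_{dk}$ for the total enrollment in arm $d$ of subpopulation $k$, and $\lambda=n/N$.

**Assumption 2.** *For a known $B\ge3$, the ratio $\lambda$ and all $\sigma_{dk}$ lie in $[1/B,B]$, and every $F_{dk}$ has kurtosis at most $B$.*

Let $\mathcal P$ be the class of instances satisfying both assumptions. The probabilities $p_k$ and the means are otherwise unrestricted. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $B$. We write $x^\pm=\max(\pm x,0)$.

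## 3 THE ORACLE DESIGN

Suppose that a subpopulation receives $a_1$ treated patients and $a_0$ controls per record, and that the two control sources are combined by inverse-variance weighting. The variance of its effect estimate, multiplied by its number of records, is
$$f(a_1,a_0;\sigma)=\frac{\sigma_1^2}{a_1}+\frac{1}{a_0/\sigma_0^2+1/\sigma_e^2}.$$

**Problem 1.**
$$v(p)=\min\Big\{\sum_kp_kf(a_{1k},a_{0k};\sigma_k):\ \sum_kp_k(a_{1k}+a_{0k})\le\lambda,\ a_{1k}>0,\ a_{0k}\ge0\Big\}.$$

The oracle variance, on the $\sqrt N$ scale, is
$$V^*=h+v(p),\qquad h=\sum_kp_k(\tau_k-\tau)^2 .$$
Under Assumption 2, $c\le v(p)\le C$.

Let $s^2$ denote the Lagrange multiplier of the budget, and define
$$a_1(s,\sigma)=\frac{\sigma_1}{s},\qquad z(s,\sigma)=\frac{\sigma_0}{s}-\frac{\sigma_0^2}{\sigma_e^2},\qquad a_0(s,\sigma)=z(s,\sigma)^+,\qquad a=a_1+a_0 .$$
Lemma 1 will show that these allocations solve Problem 1 when $s=s(p)$ is the root of
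$$\sum_kp_k\,a(s,\sigma_k)=\lambda. \tag{1}$$
Thus the oracle enrolls controls exactly where $z>0$.

With $g=\min(\sigma_e^2,s\sigma_0)$, we also define the oracle weights of single observations and the Lagrangian value:
$$w_1=\frac{s}{\sigma_1},\qquad w_0=\frac{g}{\sigma_0^2},\qquad w_e=\frac{g}{\sigma_e^2},\qquad \ell=2s\sigma_1+2g-\frac{g^2}{\sigma_e^2}.$$
They satisfy
$$a_1w_1=1,\qquad a_0w_0+w_e=1. \tag{2}$$

**Remark 1 (Relation to the original oracle).** Enrollment proportions $\pi_k$ and treatment probabilities $e_k$ correspond to $a_{1k}=\lambda\pi_ke_k/p_k$ and $a_{0k}=\lambda\pi_k(1-e_k)/p_k$. After rescaling from $N+n$ to $N$, the two outcome-variance terms in Problem 1 of Ruan et al. equal our objective. There are two differences.

First, we drop their constraint $c_1\le e_k\le1-c_1$. This can only lower the benchmark. By Lemma 1(b), it lowers it strictly if $z\le0$ in some subpopulation with $p_k>0$.

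Second, their heterogeneity term is $\sum_kp_k^2(\tau_k-\tau)^2/(p_k+\lambda\pi_k)$, and it should be $h$. Enrollment chosen by the investigator carries no information about $p$. For example, with noiseless outcomes their estimator equals $\sum_k\hat p_k\tau_k$, whose variance is $h/N$.

## 4 A MULTI-STAGE DESIGN STRATEGY

Put
$$L=N/K,\qquad \beta_T=\frac1{3-2^{2-T}},\qquad \nu_T=1-\beta_T .$$

An informal count motivates the design. Measure loss in wasted patients, and consider a subpopulation with $L$ records. An unneeded control costs about $z^-$. If $z$ is known to accuracy $\varepsilon$, then a loss of $R$ pays for about $R/(\varepsilon+z^-)$ controls. Near $z=0$, these improve the accuracy to $\sqrt{\varepsilon/R}$. The last stage loses about $L\varepsilon^2$. Balancing these losses over $T$ stages gives $R\approx L^{\beta_T}$.

**Schedule.** If $8^{T-1}>L$, first lower $T$ to the largest value with $8^{T-1}\le L$. Then set
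$$\omega=(L/8^{T-1})^{\beta_T},\qquad R=2^{T-1}\omega,\qquad R_t=2^{t+1}\omega,\qquad \varepsilon_t=2^{-t}\omega^{-1+2^{-t}} .$$
Subpopulations with $N_k=0$ are ignored. For the others, put
$$\delta_k=\sqrt{R/N_k},\qquad \rho_{kt}=\varepsilon_t+\delta_k .$$
Call $k$ *large* if $N_k\ge10^4R$.

**Variance estimates.** Given $10m$ observations from one source, form $5m$ disjoint pairs and compute $(Y-Y')^2/2$ for each pair. Average these values in five groups of size $m$, and take the median of the five averages. The estimate $\hat\sigma$ is the square root of this median, truncated to $[1/B,B]$.

Let $\hat\sigma_{kt}$ denote the three estimates after stage $t$. They all equal $1$ if $t=0$ or if $k$ is not large. Let $\hat s_t$ solve (1) with $\hat p_k$ and $\hat\sigma_{kt}$ in place of $p_k$ and $\sigma_k$. We write $\hat z_{kt}$, $\hat a_{dkt}$ and $\hat w_{dkt}$ for the functions of Section 3 evaluated at $(\hat s_t,\hat\sigma_{kt})$.

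**Algorithm 1.**

*Stage $t=1,\dots,T-1$ (Exploration).* For each large $k$:

1. Set
$$m=\Big\lceil \frac{R_t}{\rho_{k,t-1}}\Big\rceil,\qquad m'=\Big\lceil \frac{R_t}{\rho_{k,t-1}+\hat z_{k,t-1}^{\,-}}\Big\rceil .$$
2. Enroll $10m$ treated patients and $10m'$ controls, and read $10m$ unread EMR outcomes.
3. Give each new observation from source $d$ the weight $\hat w_{dk,t-1}$.
4. Compute $\hat\sigma_{kt}$ from the new observations alone.

*Stage $T$ (Completion).* Let $n_{\rm ex}$ be the enrollment so far, and put $\zeta=(n-n_{\rm ex}-K)/n$. For each $k$ with $N_k\ge1$:

5. Enroll $\lfloor\zeta N_k\hat a_{1k,T-1}\rfloor+1$ treated patients. Give them equal weights, chosen so that all treated weights in $k$ sum to $N_k$.
6. Enroll $\lfloor\zeta N_k\hat a_{0k,T-1}\rfloor$ controls, each with weight $\hat w_{0k,T-1}$.
7. Give the unread records equal weights, chosen so that all control and EMR weights in $k$ together sum to $N_k$.

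Within a stage and a subpopulation, arms can be assigned by complete randomization.

*Inference.* With $W_i$ the weight of observation $i$, report
$$\hat\tau_k=\frac1{N_k}\Big(\sum_{i\text{ treated in }k}W_iY_i-\sum_{i\text{ control or EMR in }k}W_iY_i\Big),\qquad \hat\tau=\sum_k\hat p_k\hat\tau_k .$$
The confidence interval is
$$\hat\tau\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat V/N}, \tag{3}$$
where
$$\hat V=\sum_k\hat p_k\big\{(\hat\tau_k-\hat\tau)^2+\ell(\hat s_{T-1},\hat\sigma_{k,T-1})\big\}-\lambda\hat s_{T-1}^2 .$$

## 5 THEORETICAL INVESTIGATION

We begin with the oracle problem. Let $I=[B^{-2},2B^2]$.

**Lemma 1.** *Let $p$ be a probability vector, and let $\lambda$ and all $\sigma_{dk}$ lie in $[1/B,B]$.*

*(a) Equation (1) has a unique root $s=s(p)$, and $s\in I$. For every $s'\in I$,*
$$|s'-s|\le C\Big|\sum_kp_ka(s',\sigma_k)-\lambda\Big| .$$

*(b) The allocations $a_d(s,\sigma_k)$ solve Problem 1, and $v(p)=\sum_kp_k\ell(s,\sigma_k)-\lambda s^2$. With $z_k=z(s,\sigma_k)$, every feasible allocation satisfies*
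$$\sum_kp_kf(a_{1k},a_{0k};\sigma_k)\ge v(p)+\sum_kp_k\Lambda_k(a_{0k}),$$
*where, for $x\ge0$,*
$$\Lambda_k(x)=s^2\,\frac{(x-z_k^+)^2+xz_k^-}{x+r_k}\ \ge\ \frac{s^2xz_k^-}{r_k}.$$

*(c) For every probability vector $q$,*
$$0\le v(q)-v(p)-\sum_k(q_k-p_k)\ell(s,\sigma_k)\le C\Big(\sum_k(q_k-p_k)a(s,\sigma_k)\Big)^2 .$$

Our first theorem strengthens both conclusions of Theorem 1 of Ruan et al. (2024), with the variance corrected as in Remark 1.

**Theorem 1 (Finite-sample guarantees).** *There are $L_0$ and $C$, depending only on $B$, such that the following holds for all $N/K\ge L_0$, all $T\ge2$ and all instances in $\mathcal P$. Algorithm 1 uses at most $T$ stages and $n$ patients, and $\mathbb E\hat\tau=\tau$. Moreover:*

*(i) (Mean squared error)*
$$0\le N\,\mathbb E(\hat\tau-\tau)^2-V^*\le C(K/N)^{\nu_T}.$$

*(ii) (Allocation)*
$$\mathbb E\sum_{k}\sum_{d=0,1}\Big|\frac{n_{dk}}N-p_ka_d(s(p),\sigma_k)\Big|\le C(K/N)^{\nu_T/2}.$$

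*(iii) (Normal approximation) With $H=\sum_kp_k|\tau_k-\tau|^3$,*
$$\sup_x\Big|\mathbb P\Big(\sqrt{N/V^*}\,(\hat\tau-\tau)\le x\Big)-\Phi(x)\Big|\le \frac{C(1+H)}{\sqrt N}+C(K/N)^{\nu_T}.$$

*(iv) (Coverage) Along any sequence with $K/N\to0$ and $H$ bounded, $\hat V-V^*\to0$ in probability, and the coverage of (3) tends to $1-\alpha$.*

Since $\nu_T\ge1/2$, part (iii) gives the classical rate $N^{-1/2}$ when $K$ is fixed. The next theorem shows that part (i) cannot be improved.

**Theorem 2 (Lower bound).** *There are $L_0$ and $c>0$, depending only on $B$, such that for all $N/K\ge L_0$ and all $T\ge2$, every $T$-stage procedure satisfies*
$$\sup_{\mathcal P}\big\{N\,\mathbb E(\hat\tau-\tau)^2-V^*\big\}\ge c\,(K/N)^{\nu_T}.$$
*This remains true if all outcomes are Gaussian, $\sigma_{1k}=\lambda$ and $\sigma_{ek}=1$ are known, and $\sigma_{0k}\in[7/8,9/8]$.*

**Corollary 1 (Number of stages).** *For $N/K\ge L_0$, the minimax excess of fully sequential procedures is of order $(K/N)^{2/3}$. As $N/K\to\infty$, $T$-stage procedures attain this order if and only if $T\ge\log_2\log(N/K)-O(1)$.*

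*Proof.* By the two theorems, the minimax excess divided by $L^{-2/3}$ is of order $\exp\{(\beta_T-\tfrac13)\log L\}$. For $T\ge2$ we have $\frac49\,2^{-T}\le\beta_T-\frac13\le\frac23\,2^{-T}$. The ratio is therefore bounded if and only if $2^{-T}\log L$ is bounded, which includes the case $T=n$. □

The other proofs are in the Supplementary Materials.

## 6 DISCUSSION

EMRs make a trial more precise, but they also make its best design harder to learn. The difficulty comes from subpopulations in which trial controls are only just worth enrolling. These subpopulations determine the exponent for every number of stages.

Our results have limits. The algorithm uses the bound $B$, and its numerical constants were chosen for the proof rather than for practice. The lower bound relies on the variance ratio being unknown, so it does not apply to binary outcomes, for which $r_k=1$. We also assume that enrollment can target each covariate value. Sharp leading constants, continuous covariates and imperfect transportability are not treated here.

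## References

Abe, N. and Long, P. M. (1999). "Associative reinforcement learning using linear probabilistic concepts," *ICML*.

Bolthausen, E. (1982). "Exact convergence rates in some martingale central limit theorems," *Annals of Probability*, 10(3), 672–688.

Carpentier, A. and Munos, R. (2012). "Minimax number of strata for online stratified sampling given noisy samples," arXiv:1205.4095.

Fontaine, X., Perrault, P., Valko, M., and Perchet, V. (2021). "Online A-optimal design and active linear regression," *ICML*.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). "Batched multi-armed bandits problem," *NeurIPS*.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). "Confidence intervals for policy evaluation in adaptive experiments," *PNAS*, 118(15).

Hahn, J., Hirano, K., and Karlan, D. (2011). "Adaptive experimental design using the propensity score," *Journal of Business & Economic Statistics*, 29(1), 96–108.

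Kato, M., Oga, A., Komatsubara, W., and Inokuchi, R. (2024). "Active adaptive experimental design for treatment effect estimation with covariate choice," *ICML*.

Kawato, K. (2026). "Adaptive experiments with observational data: Efficient experimental design and asymptotic time-uniform inference for long-term treatment effects," arXiv:2611.30595.

Li, J. and Simchi-Levi, D. (2026). "Semiparametric efficiency in sequential experiments: Characterization and design via average propensity," arXiv:2606.31190.

Li, J., Simchi-Levi, D., and Zhao, Y. (2024). "Optimal adaptive experimental design for estimating treatment effect," arXiv:2410.05552.

Li, X., Miao, W., Lu, F., and Zhou, X.-H. (2023). "Improving efficiency of inference in clinical trials with external control data," *Biometrics*, 79(1), 394–403.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley.

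Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). "Batched bandit problems," *Annals of Statistics*, 44(2), 660–681.

Ruan, X., Wang, J., Wang, Y., and Wei, W. (2024). "Electronic medical records assisted digital clinical trial design," *AISTATS*, PMLR 238.

Simchi-Levi, D. and Xu, Y. (2022). "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Mathematics of Operations Research*, 47(3).

Zhao, J. (2023). "Adaptive Neyman allocation," arXiv:2309.08808.

# Supplementary Materials

## A Proof of Lemma 1

(a) The function $s\mapsto a(s,\sigma)$ is continuous and strictly decreasing, and it lies between $\sigma_1/s$ and $(\sigma_1+\sigma_0)/s$. Hence (1) has a unique root, and the root lies in $I$. On $I$ the function decreases at rate at least $\sigma_1/s^2\ge1/(4B^5)$, which gives the inequality.

(b) Fix any $s>0$ and drop the index $k$. We have $\sigma_1^2/a_1+s^2a_1\ge2s\sigma_1$, with equality at $a_1=\sigma_1/s$. Since $\sigma_0=s(z+r)$,
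$$\frac{\sigma_0^2}{a_0+r}+s^2a_0-\Big(2g-\frac{g^2}{\sigma_e^2}\Big)=\begin{cases}s^2\dfrac{(a_0-z)^2}{a_0+r},&z\ge0,\\[2mm] s^2a_0\Big(1-\dfrac{(z+r)^2}{r(a_0+r)}\Big),&z<0.\end{cases}$$
If $z<0$, then $0<z+r<r$. The second expression is then at least $s^2a_0(a_0+z^-)/(a_0+r)$, which is at least $s^2a_0z^-/r$. Thus
$$f(a_1,a_0;\sigma)+s^2(a_1+a_0)\ge\ell(s,\sigma)+\Lambda(a_0).$$
At $a_d=a_d(s,\sigma)$, equality holds and $\Lambda$ vanishes.

Now average over $k$ and use the budget constraint. With $\Psi_p(s)=\sum_kp_k\ell(s,\sigma_k)-\lambda s^2$, we obtain $v(p)\ge\Psi_p(s)$ for every $s$, with equality at $s(p)$. We also obtain the stated inequality.

(c) The middle expression equals $\Psi_q(s(q))-\Psi_q(s)$, which is nonnegative. Direct differentiation gives $\partial_s\ell=2sa$, so
$$\Psi_q'(u)=2u\Big(\sum_kq_ka(u,\sigma_k)-\lambda\Big).$$
Let $x=|\sum_k(q_k-p_k)a(s,\sigma_k)|$. By monotonicity of $a$, we have $|\Psi_q'|\le Cx$ between $s$ and $s(q)$. By (a), $|s-s(q)|\le Cx$. Multiplying these bounds proves (c). □

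## B Proof of Theorem 1

Until the end of Lemma 4, expectations and norms are conditional on the counts $(N_k)$, and sums run over subpopulations with $N_k\ge1$.

### B.1 The schedule

Put $\varepsilon=\varepsilon_{T-1}$. Since $\omega\ge1$, the sequence $\varepsilon_t$ decreases from $\varepsilon_0=1$. Direct calculation gives
$$\varepsilon_t^2=\frac{\varepsilon_{t-1}}{R_t},\qquad \frac1{R_t}\le\varepsilon_t,\qquad \sum_{t=1}^{T-1}R_t\le4R,\qquad N\varepsilon^2=KR .$$
It follows that
$$\frac{\rho_{k,t-1}}{R_t}\le\rho_{kt}^2,\qquad \frac1{R_t}\le\rho_{kt},\qquad \sum_k\hat p_k\rho_{kt}^2\le4\varepsilon_t^2 . \tag{4}$$

If $T$ was not lowered, then $R=2^{(T-1)(1-3\beta_T)}L^{\beta_T}\le L^{\beta_T}$. If it was lowered, then $\omega<\sqrt8$, and so $R\le3L^{1/3}$. In both cases, with $\nu_T$ computed from the original $T$,
$$K/N\le\varepsilon^2\le3(K/N)^{\nu_T}. \tag{5}$$
In particular, $\varepsilon$ can be made as small as needed by increasing $L_0$.

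In a large subpopulation $\delta_k\le1/100$. The exploration stages therefore use at most
$$10(4R/\delta_k+T-1)\le50R/\delta_k=50N_k\delta_k\le N_k/2 \tag{6}$$
observations from each source. By the Cauchy–Schwarz inequality, $\sum_kN_k\delta_k\le\sqrt{RKN}=N\varepsilon$. Hence $n_{\rm ex}\le100N\varepsilon$ and $1\ge\zeta\ge1-C\varepsilon\ge1/2$.

By (1), $\sum_kN_k(\hat a_{1k,T-1}+\hat a_{0k,T-1})=n$. The total enrollment $n_{\rm used}$ therefore satisfies
$$n-2K\le n_{\rm used}\le n. \tag{7}$$
So the algorithm is well defined and respects the budget.

### B.2 Accuracy of the interim estimates

**Lemma 2.** *The estimate computed from $10m$ observations satisfies $\mathbb E|\hat\sigma-\sigma|^4\le C/m^2$.*

*Proof.* By Chebyshev's inequality, each group average differs from $\sigma^2$ by more than $x$ with probability at most $C/(mx^2)$. The median does so only if at least three groups do, which has probability at most $10\{C/(mx^2)\}^3$. Integrating this tail bounds the fourth moment of the median's error by $C/m^2$. Taking the square root multiplies the error by at most $B$, and truncation does not increase it. □

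In the rest of Section B, let $s=s(\hat p)$ be the root of (1) for $\hat p$ and the true variances. Put
$$z_k=z(s,\sigma_k),\qquad \Delta_k=z_k^-,\qquad U_{kt}=\sum_{d}|\hat\sigma_{dkt}-\sigma_{dk}|,\qquad \eta_t=|\hat s_t-s| .$$
The functions $z,a_d,w_d,\ell$ are bounded and Lipschitz on $I\times[1/B,B]^3$. Let $C_0\ge1$ be a common Lipschitz constant. Then, for example, $|\hat z_{kt}-z_k|\le C_0(U_{kt}+\eta_t)$.

When $\Delta_k$ is large, few controls are enrolled and $\sigma_{0k}$ is estimated poorly. The next lemma shows that this rarely affects the allocation.

**Lemma 3.** *Define*
$$D_{kt}=|\hat\sigma_{1kt}-\sigma_{1k}|+\eta_t+U_{kt}\mathbf 1\{z_k>0\text{ or }\hat z_{kt}>0\}.$$
*For all $k$ and $0\le t\le T-1$,*
$$\mathbb E(U_{kt}+\eta_t)^2\le C\rho_{kt}(\rho_{kt}+\Delta_k),\qquad \mathbb ED_{kt}^2\le C\rho_{kt}^2 . \tag{8}$$

*Proof.* If $t=0$ or $k$ is not large, then $\rho_{kt}\ge1/100$, so $U_{kt}\le300B\rho_{kt}$. In the remaining cases we apply Lemma 2 and (4) to the treated arm. Thus, in all cases,
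$$\|\hat\sigma_{1kt}-\sigma_{1k}\|_2\le C\rho_{kt}. \tag{9}$$

We prove by induction on $t$ that, for a constant $A\ge300B$ and all $k$,
$$\|U_{kt}\|_4^2\le A\rho_{kt}(A\rho_{kt}+\Delta_k). \tag{10}$$
The constants $C$ in this induction do not depend on $A$. The bound holds when $t=0$ or $k$ is not large. Suppose that it holds at stage $t$ for all $k$.

We first claim that
$$\mathbb E\big[U_{kt}^2\mathbf 1\{2C_0U_{kt}\ge\Delta_k\}\big]\le16C_0^2A^2\rho_{kt}^2 . \tag{11}$$
If $\Delta_k\le A\rho_{kt}$, this is immediate from (10). Otherwise the left side is at most $4C_0^2\|U_{kt}\|_4^4/\Delta_k^2$, and (10) gives $\|U_{kt}\|_4^2\le2A\rho_{kt}\Delta_k$.

Next, if $C_0U_{kt}<\Delta_k$, then $a_0(s,\hat\sigma_{kt})=a_0(s,\sigma_k)=0$. Lemma 1(a), applied with the estimated variances, gives
$$\begin{aligned}\eta_t&\le C\sum_k\hat p_k\big|a(s,\hat\sigma_{kt})-a(s,\sigma_k)\big|\\ &\le C\sum_k\hat p_k\Big(|\hat\sigma_{1kt}-\sigma_{1k}|+U_{kt}\mathbf 1\{C_0U_{kt}\ge\Delta_k\}\Big).\end{aligned}$$
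By Minkowski's inequality, (9), (11) and (4),
$$\|\eta_t\|_2\le CA\varepsilon_t\le CA\rho_{kt}\quad\text{for every }k. \tag{12}$$

Since $\hat z_{kt}^{\,-}\le\Delta_k+C_0(U_{kt}+\eta_t)$, the bounds (10) and (12) give
$$\|\rho_{kt}+\hat z_{kt}^{\,-}\|_2\le C(A\rho_{kt}+\Delta_k).$$
Let $k$ be large and $t+1\le T-1$. Apply Lemma 2 conditionally on the first $t$ stages, and then use (4):
$$\|U_{k,t+1}\|_4^2\le\frac{C\,\|\rho_{kt}+\hat z_{kt}^{\,-}\|_2}{R_{t+1}}\le C_1\rho_{k,t+1}(A\rho_{k,t+1}+\Delta_k).$$
Here $C_1$ does not depend on $A$ or $t$. Taking $A=\max(300B,C_1)$ closes the induction.

The first bound in (8) follows from (10) and (12). For the second, note that $\Delta_k\le C_0(U_{kt}+\eta_t)$ on the event $\{z_k>0\text{ or }\hat z_{kt}>0\}$. On that event, either $U_{kt}\le\eta_t$ or $\Delta_k\le2C_0U_{kt}$. Now apply (9), (11) and (12). □

### B.3 The variance of the estimator

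For an observation $i$ from source $d$ and subpopulation $k$, write $\mu_i=\mu_{dk}$, $\sigma_i=\sigma_{dk}$ and $w_i^*=w_d(s,\sigma_k)$. Let
$$Q=\frac1N\sum_i\sigma_i^2W_i^2 .$$

**Lemma 4.** *All weights satisfy $|W_i|\le C$. Moreover, $Q\ge v(\hat p)$ and $\mathbb E\,Q-v(\hat p)\le C\varepsilon^2$.*

*Proof.* We derive an exact identity for $Q-v(\hat p)$ and then bound its terms.

*The identity.* In subpopulation $k$, the product $\sigma_i^2w_i^*$ equals $s\sigma_{1k}$ for treated patients, and it equals $g_k=\min(\sigma_{ek}^2,s\sigma_{0k})$ for controls and records. Expanding the square and using the two weight constraints,
$$\sum_{i\text{ in }k}\sigma_i^2(W_i-w_i^*)^2=\sum_{i\text{ in }k}\sigma_i^2W_i^2-N_k\ell(s,\sigma_k)+s^2(n_{1k}+n_{0k})-\gamma_kn_{0k},$$
where $\gamma_k=s^2-g_k^2/\sigma_{0k}^2$.

If $z_k\ge0$, then $\gamma_k=0$. Otherwise $s-g_k/\sigma_{0k}=s\Delta_k/r_k$. In both cases $0\le\gamma_k\le C\Delta_k$. Summing over $k$ and using Lemma 1(b),
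$$N\{Q-v(\hat p)\}=\sum_i\sigma_i^2(W_i-w_i^*)^2+\sum_k\gamma_kn_{0k}+s^2(n-n_{\rm used}). \tag{13}$$
Every term on the right is nonnegative, and the last is at most $CK$ by (7). It remains to bound the expectations of the other terms by $CKR=CN\varepsilon^2$.

*Exploration stages.* Fix a large $k$ and a stage $t<T$, and write $\rho=\rho_{k,t-1}\le2$. At most $20R_t/\rho$ observations are taken from each source. Each has a bounded weight, with
$$|W_i-w_i^*|\le C_0(U_{k,t-1}+\eta_{t-1}).$$
By (8) and $\Delta_k\le C$, their expected contribution to the first sum in (13) is at most $CR_t$.

Their expected contribution to the second sum is at most
$$C+CR_t\,\mathbb E\frac{\Delta_k}{\rho+\hat z_{k,t-1}^{\,-}} .$$
If $\Delta_k\le\rho$, this expectation is at most $1$. If $\Delta_k>\rho$, then (8) and Chebyshev's inequality bound it by
$$2+\frac{\Delta_k}{\rho}\,\mathbb P\big(|\hat z_{k,t-1}-z_k|>\Delta_k/2\big)\le2+\frac{\Delta_k}{\rho}\cdot\frac{C\rho\Delta_k}{\Delta_k^2}\le C .$$
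Summing over $t$ and $k$, the exploration stages contribute at most $CKR$.

*The last stage.* Drop the index $T-1$, and put $\bar\rho_k=\min(\rho_k,1)$. Note that $N_k\bar\rho_k\ge1$. We have the following estimates:

- By (6), the weights already assigned in $k$ have total absolute value $O(N_k\bar\rho_k)$.
- The new enrollment in arm $d$ is $N_k\{\hat a_{dk}+O(\bar\rho_k)\}$. For $d=1$ it is also at least $cN_k$.
- The number of unread records is $N_k\{1+O(\bar\rho_k)\}$, and it is at least $N_k/2$.

By (2), the new treated weights are therefore $\hat w_{1k}+O(\bar\rho_k)$, and the new EMR weights are $\hat w_{ek}+O(\bar\rho_k)$. In particular, all weights are bounded.

If $z_k\le0$ and $\hat z_k\le0$, then the true and estimated values of $a_0$ are both $0$, and those of $w_e$ are both $1$. Also, $a_1$ and $w_1$ depend only on $(s,\sigma_1)$. Hence
$$\sum_{d=0,1}|\hat a_{dk}-a_d(s,\sigma_k)|+\sum_{d=1,e}|\hat w_{dk}-w_d(s,\sigma_k)|\le CD_k . \tag{14}$$
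The new treated patients and records thus contribute at most $CN_k(D_k^2+\rho_k^2)$ to (13).

There are at most $N_k\hat z_k^+$ new controls, and each contributes at most $C\{(U_k+\eta)^2+\Delta_k\}$. We have
$$\hat z_k^+\le C\mathbf 1\{\hat z_k>0\},\qquad \hat z_k^+\Delta_k\le(\hat z_k-z_k)^2\mathbf 1\{\hat z_k>0\}.$$
Their total contribution is therefore at most $CN_kD_k^2$.

By (8) and (4), the last stage contributes at most $C\sum_kN_k\rho_k^2\le CN\varepsilon^2$ in expectation. □

### B.4 Completion of the proof

The weight constraints and Assumption 1 give $\sqrt N(\hat\tau-\tau)=G+M$, where
$$G=\sqrt N\sum_k(\hat p_k-p_k)\tau_k,\qquad M=\frac1{\sqrt N}\sum_i\pm W_i(Y_i-\mu_i).$$
The sum defining $G$ runs over all $K$ subpopulations, and the sign in $M$ is positive for treated patients. Each weight is determined before the corresponding outcome is read. Given the counts, $M$ is therefore a martingale sum with predictable variance $Q$. Consequently,
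$$\mathbb E\hat\tau=\tau,\qquad N\,\mathbb E(\hat\tau-\tau)^2=h+\mathbb EQ .$$

**(i)** Lemma 1(c) with $q=\hat p$ gives
$$0\le\mathbb Ev(\hat p)-v(p)\le C/N,\qquad \mathbb E|v(\hat p)-v(p)|\le C/\sqrt N. \tag{15}$$
Combine the first bound with Lemma 4 and (5).

**(ii)** By (6) and the analysis of the last stage, $n_{dk}=N_k\{\hat a_{dk}+O(\rho_k)\}$. Hence (14), (8) and (4) give
$$\mathbb E\sum_{k,d}\big|n_{dk}/N-\hat p_ka_d(s(\hat p),\sigma_k)\big|\le C\varepsilon .$$
Lemma 1(a) gives $\mathbb E|s(\hat p)-s(p)|\le C/\sqrt N$. Also $\mathbb E\sum_k|\hat p_k-p_k|\le\sqrt{K/N}$. The claim follows from (5).

**(iii)** Let $\psi(y,u)=\Phi(y/\sqrt u)$. For $u\ge c$, the derivatives $\partial_u\psi$ and $\partial_y^3\psi$ are bounded. If $Z$ is standard normal, then $\psi(y,u+b)=\mathbb E\psi(y-\sqrt bZ,u)$. A third-order Taylor expansion thus shows that every $\xi$ with mean zero and variance $b$ satisfies
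$$\big|\mathbb E\psi(y-\xi,u)-\psi(y,u+b)\big|\le C\,\mathbb E|\xi|^3,\qquad u\ge c. \tag{16}$$

Condition on the counts. Write $M=M'+M''$ and $Q=Q'+Q''$, where a single prime denotes the exploration stages and a double prime the last stage. By (6), $Q'\le C\varepsilon\le v(\hat p)/2$. By Lemma 4, $Q''\ge v(\hat p)-Q'\ge c$.

Given the first $T-1$ stages, $M''$ is a sum of at most $CN$ independent centered terms, each with third absolute moment $O(N^{-3/2})$. The Berry–Esseen theorem bounds its Kolmogorov distance from $\mathcal N(0,Q'')$ by an absolute constant times the sum of these moments, divided by $(Q'')^{3/2}$. Therefore, uniformly in $x$,
$$\begin{aligned}\mathbb P(M\le x)&=\mathbb E\psi(x-M',Q'')+O(N^{-1/2})\\&=\mathbb E\psi\big(x-M',v(\hat p)-Q'\big)+O(N^{-1/2}+\varepsilon^2)\\&=\psi\big(x,v(\hat p)\big)+O(N^{-1/2}+\varepsilon^2).\end{aligned}$$
The second line uses Lemma 4. The third applies (16) conditionally to each exploration observation in turn. There are at most $CN$ such observations, and the variance argument of $\psi$ stays above $v(\hat p)/2$.

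Now remove the conditioning and use (15). This gives
$$\mathbb P(G+M\le x)=\mathbb E\psi(x-G,v(p))+O(N^{-1/2}+\varepsilon^2).$$
The variable $G$ is a sum of $N$ independent centered terms, with total variance $h$ and total third absolute moment $H/\sqrt N$. By (16),
$$\mathbb E\psi(x-G,v(p))=\psi(x,V^*)+O(H/\sqrt N).$$
Together with (5), this proves (iii).

**(iv)** By the Lipschitz property, (8) and (4),
$$\mathbb E\Big|\sum_k\hat p_k\ell(\hat s_{T-1},\hat\sigma_{k,T-1})-\lambda\hat s_{T-1}^2-v(\hat p)\Big|\le C\sqrt\varepsilon .$$
By (15), $v(\hat p)-v(p)\to0$ in probability.

Subpopulation $k$ has at most $CN_k$ observations, all with bounded weights. Hence $\mathbb E\sum_k\hat p_k(\hat\tau_k-\tau_k)^2\le CK/N$. The standard deviations of $(\hat\tau_k)$ and $(\tau_k)$ under $\hat p$ therefore differ by $o_P(1)$. Since $H$ is bounded, the weak law for uniformly integrable arrays shows that the variance of $(\tau_k)$ under $\hat p$ is $h+o_P(1)$.

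Thus $\hat V-V^*\to0$ in probability. The coverage statement follows from (iii) and $V^*\ge c$. □

## C Proof of Theorem 2

We bound the supremum from below by an average over a prior. In this section, set
$$R=L^{\beta_T},\qquad M_0=1,\qquad M_t=8^{T-t}R\sqrt{M_{t-1}}\quad(1\le t\le T-1),\qquad \theta_t=\frac1{8\sqrt{M_t}} .$$
Write $\theta=\theta_{T-1}$. Since $\sum_{j\ge1}j2^{1-j}=4$,
$$M_{T-1}\le8^4R^{2-2^{2-T}}=8^4L/R . \tag{17}$$

**Step 1: The prior.** All outcomes are Gaussian, with $\sigma_{1k}=\lambda$ and $\sigma_{ek}=1$. Draw the following quantities independently:

- $p\sim\mathrm{Dirichlet}(1,\dots,1)$;
- $\mu_{1k}\sim\mathcal N(0,\lambda)$ and $\mu_{0k}=\mu_{ek}\sim\mathcal N(0,1)$, for each $k$;
- $\sigma_{0k}$, for each $k$. It equals $1-\theta$ with probability $1/3$, equals $1+\theta_{t-1}$ with probability $2^{t-T}/3$ for $t=1,\dots,T-1$, and equals $1$ otherwise.

The value $\sigma_{0k}=1$ has probability at least $1/3$. Every instance drawn belongs to the subclass named in the theorem.

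**Step 2: From estimation error to allocation loss.** Put $N_k'=N_k+1$, $N'=N+K$ and $p_k'=N_k'/N'$. Reveal the variances to the final estimator, which can only lower its Bayes risk.

The enrollment decisions contribute a factor to the likelihood that does not involve the parameters. Given the data and the variances, $p$ is therefore $\mathrm{Dirichlet}(N_1',\dots,N_K')$. The means are independent of $p$ and of each other, and they are Gaussian with
$$\operatorname{Var}(\mu_{1k}\mid\text{data})=\frac{\lambda^2}{n_{1k}+\lambda},\qquad \operatorname{Var}(\mu_{0k}\mid\text{data})=\frac1{N_k'+n_{0k}/\sigma_{0k}^2}.$$

For fixed $(\tau_k)$, the Dirichlet moment formulas show that $\sum_kp_k\tau_k$ has posterior mean $\sum_kp_k'\tau_k$. Its posterior variance equals the posterior mean of $h$, divided by $N'$. The law of total variance now gives
$$N'\,\mathbb E(\hat\tau-\tau)^2\ge\mathbb Eh+\mathbb E\sum_kp_k'\,f\Big(\frac{n_{1k}+\lambda}{N_k'},\frac{n_{0k}}{N_k'};\sigma_k\Big).$$

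The allocation on the right is feasible for Problem 1 at $p'$, because $n+K\lambda=\lambda N'$. We may therefore apply Lemma 1(b) at $p'$. In addition, Lemma 1(c) with base point $p'$ gives $\mathbb Ev(p)\le\mathbb Ev(p')+C/N$. Indeed, the linear term has posterior mean zero, and the quadratic term has posterior mean $O(1/N)$. Hence
$$N'\,\mathbb E(\hat\tau-\tau)^2\ge\mathbb EV^*-\frac CN+\frac1{N'}\sum_k\mathbb EJ_k,\qquad J_k=N_k'\Lambda_k(n_{0k}/N_k'), \tag{18}$$
where $\Lambda_k$ and $z_k$ are computed at $s=s(p')$.

**Step 3: The gaps.** Here $z_k=\sigma_{0k}(1/s-\sigma_{0k})$, and (1) reads
$$\lambda/s+\sum_kp_k'z_k^+=\lambda .$$
Thus $s\ge1$. It follows that $z_k\le0$ if $\sigma_{0k}=1$, and that $z_k\le-\theta_{t-1}$ if $\sigma_{0k}=1+\theta_{t-1}$.

All subpopulations with $\sigma_{0k}=1-\theta$ share one value $z$, and the budget equation gives $\lambda(1-1/s)\le z^+$. Therefore
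$$\theta=\frac z{1-\theta}+\Big(1-\frac1s\Big)\le(B+2)z^+ .$$

Put $b=1/(2B+4)$. Whatever the variances in the other subpopulations, the formula for $\Lambda_k$ now yields
$$\begin{aligned}J_k&\ge n_{0k}\theta_{t-1}/2&&\text{if }\sigma_{0k}=1+\theta_{t-1},\\ J_k&\ge N_k'b^2\theta^2/2&&\text{if }\sigma_{0k}=1\text{ and }n_{0k}\ge N_k'b\theta,\\ J_k&\ge N_k'b^2\theta^2/2&&\text{if }\sigma_{0k}=1-\theta\text{ and }n_{0k}<N_k'b\theta.\end{aligned}\tag{19}$$

**Step 4: One subpopulation.** Fix $k$. Condition on $p$, the counts, all means, and $\sigma_{0j}$ for $j\ne k$. This leaves the prior of $\sigma_{0k}$ unchanged. We show that the conditional expectation of $J_k$ is at least $cR$ whenever $N_k'\ge L/2$.

Let $\mathbb P_\sigma$ be the law of the trial when $\sigma_{0k}=\sigma$. Generate the outcomes of every arm and subpopulation in advance, as independent sequences. Only the control sequence of subpopulation $k$ has a law that depends on $\sigma$.

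Suppose that an event $E$ depends on that sequence only through its first $\lfloor M\rfloor$ terms, where $M\ge1$, and let $|\sigma-1|=1/(8\sqrt M)$. For Gaussian densities $\phi_1$ and $\phi_\sigma$ with a common mean,
$$\Big(\int\frac{\phi_1^2}{\phi_\sigma}\Big)^2=1+\frac{(\sigma^2-1)^2}{2\sigma^2-1}\le1+9(\sigma-1)^2 .$$
The Cauchy–Schwarz inequality therefore gives
$$\mathbb P_\sigma(E)\ge\mathbb P_1(E)^2/2. \tag{20}$$

Let $m_t$ be the number of controls enrolled from $k$ in stages $1,\dots,t$. Define
$$E_t=\{m_u\le M_u\text{ for all }u<t,\ \ m_t>M_t\},\qquad 1\le t\le T-1 .$$
Split the complement of $\bigcup_tE_t$ into $E^+$, on which $n_{0k}\ge N_k'b\theta$, and $E^-$, on which $n_{0k}<N_k'b\theta$.

Each stage is chosen before its outcomes are seen. Hence $E_t$ depends on only the first $\lfloor M_{t-1}\rfloor$ terms of the control sequence, and $E^\pm$ depend on only the first $\lfloor M_{T-1}\rfloor$ terms. These events partition the sample space, and $\sum_{t<T}2^{t-T-1}<1/2$. So at least one of the following three cases occurs.

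*Case 1: $\mathbb P_1(E_t)\ge2^{t-T-1}$ for some $t$.* Use the prior value $1+\theta_{t-1}$. By (19) and (20), the conditional expectation of $J_k$ is at least
$$\frac{2^{t-T}}3\cdot\frac{4^{t-T-1}}2\cdot\frac{M_t\theta_{t-1}}2=\frac R{384}.$$

*Case 2: $\mathbb P_1(E^+)\ge1/4$.* Use the prior value $1$. By (19) and (17), the conditional expectation is at least $cL\theta^2\ge cR$.

*Case 3: $\mathbb P_1(E^-)\ge1/4$.* Then (20) gives $\mathbb P_{1-\theta}(E^-)\ge1/32$. Use the prior value $1-\theta$. By (19) and (17), the conditional expectation is again at least $cR$.

**Step 5: Conclusion.** Under the prior, the count vector is uniform on the nonnegative integer vectors with sum $N$. With $j=\lfloor L/2\rfloor$,
$$\mathbb P(N_k'\ge L/2)\ge\mathbb P(N_k\ge j)=\prod_{i=1}^{K-1}\Big(1-\frac j{N+i}\Big)\ge1-\frac{jK}N\ge\frac12 .$$
Step 4 therefore gives $\mathbb EJ_k\ge cR$ for every $k$.

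We have $N'\le2N$. Also $\mathbb EV^*\le C$, because $\mathbb Eh\le1+\lambda$. Multiplying (18) by $N/N'$ gives
$$\mathbb E\big\{N(\hat\tau-\tau)^2-V^*\big\}\ge\frac KN\,(cR-C).$$
Since $R\ge L^{1/3}$, the right side is at least $cKR/(2N)$ once $L\ge L_0$. Finally, $KR/N=(K/N)^{\nu_T}$. □
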